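# CROSS-VALIDATION OF LAPLACIAN REGULARIZATION ON LARGE GRAPHS: AN ITERATED-LOGARITHM BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether the parameter of Tikhonov regularization on a partially labeled graph can safely be chosen by leave-one-out cross-validation. We take the Laplacian penalty without a mean-zero constraint, the square loss, and $k$ i.i.d. examples with bounded labels. On every connected weighted graph, at any fixed confidence level, the leave-one-out error is within $O(\sqrt{\log\log k/k})$ of the generalization error for all values of the parameter at once, interpolation included. The constant does not depend on the graph. In the worst case, no estimator of the error curve has a better rate. The iterated logarithm comes from a property of the regularization path: the weights that a vertex gives to the labels trace a curve of $\ell_1$ length at most $2\log k$.

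## 1. INTRODUCTION

Suppose that $k$ randomly drawn vertices of a weighted graph carry real labels, and that we wish to predict the label of the next vertex drawn. Belkin, Matveeva and Niyogi [3] proposed minimizing the squared error on the labels plus $\gamma$ times a smoothness functional. They bounded the generalization error in terms of the smallest nontrivial eigenvalue $\lambda_1$ of the smoothness matrix.

Their bound requires $\gamma$ to be fixed in advance, and it tends to zero only if $\gamma\lambda_1\sqrt k\to\infty$. It gives nothing for interpolation, and it deteriorates when the graph has well separated clusters. In their experiment, however, $\gamma$ is chosen from the labels by leave-one-out cross-validation. What must be assumed about the graph for that choice to be sound?

There are two reasons to expect that something must be assumed. One labeled vertex can influence every prediction, so the terms of the leave-one-out error can be strongly dependent. Also, the edge weights can span arbitrarily many scales, and each scale of $\gamma$ seems to offer a new chance to overfit.

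We show that, for the square loss and the Laplacian penalty without the mean-zero constraint of [3], no assumption beyond connectedness is needed. For i.i.d. examples with bounded labels, cross-validation estimates the whole error curve to within $O(\sqrt{\log\log k/k})$, and this is the minimax rate over graphs and distributions. The bound fails if the constraint is imposed, or if the Laplacian is replaced by its square.

Several lines of work are related. Later stability bounds [6, 10, 12] treat a fixed parameter and involve it together with the spectrum or the kernel of the graph. The computation of the leave-one-out score is studied in [13]. The closest work on tuning is by Du, Huang and Sharma [8]. They show that this family of algorithms has pseudo-dimension $\Theta(\log n)$ on graphs with $n$ vertices. They use the 0–1 loss and learn from many independent labeled graphs, while we use the square loss and a single graph, so neither result implies the other. Concentration of cross-validation under distributional assumptions is proved in [1], and uniformly in the ridge parameter in [11]. For nearest neighbor rules, the leave-one-out error has a distribution-free variance bound [14] and exponential bounds that depend on the dimension [5, 7]. A dimension-free exponential bound for a different estimator is given in [2]. We know of no earlier bound for graph regularization that is both uniform in $\gamma$ and independent of the graph.

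## 2. REGULARIZATION AND CROSS-VALIDATION ON GRAPHS

### 2.1. Algorithms

Let $G$ be a finite connected graph with vertex set $V$, symmetric nonnegative weights $W$ and Laplacian $L=D-W$. A *labeled set* $A$ is a finite nonempty set of indices $a$, each carrying a vertex $x_a$ and a label $y_a\in[-M,M]$. Vertices may repeat, and $I_A$ denotes the diagonal matrix of their multiplicities.

**Algorithm 1: Tikhonov regularization (parameter $\theta>0$).** Put

$$f_{A,\theta}=\operatorname*{argmin}_{f:V\to\mathbb R}\ \sum_{a\in A}(f(x_a)-y_a)^2+\theta f^TLf .$$

For $|A|=k$ and $\theta=k\gamma$, this is the first algorithm of [3] with smoothness matrix $L$ and without the constraint $f\perp\mathbf 1$. Subtracting the mean label and adding it back then has no effect. The solution is

$$f_{A,\theta}(x)=\sum_{a\in A}w_{A,\theta}(x,a)\,y_a,\qquad w_{A,\theta}(x,a)=(\theta L+I_A)^{-1}(x,x_a).$$

We will see that $w_{A,\theta}(x,\cdot)$ is a probability vector. Being bounded and rational in $\theta$, it extends continuously to $[0,\infty]$. At $\theta=0$ we get harmonic interpolation [17], with repeated labels averaged. At $\theta=\infty$ we get the mean label.

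**Algorithm 2: Cross-validated regularization (no parameters).** Let $T$ consist of the examples $(x_1,y_1),\dots,(x_k,y_k)$, and let $T_i$ be $T$ without the $i$th example. Choose $\hat\theta\in[0,\infty]$ to minimize

$$\widehat R(\theta)=\frac1k\sum_{i=1}^k\big(f_{T_i,\theta}(x_i)-y_i\big)^2,$$

and return $f_{T,\hat\theta}$.

### 2.2. Random Walks

The weights are absorption probabilities [16, 17]. We need this fact in a form that treats all subsets of a labeled set $U$ together.

Start a continuous-time random walk at $x$, with jump rates $W$. Give each $a\in U$ an independent exponential variable $E_a$ of mean one. Say that $a$ *fires* when the total time spent at $x_a$ reaches $\theta E_a$. The *firing list* is $U$ arranged in order of firing. For every nonempty $A\subseteq U$ and $0<\theta<\infty$,

$$w_{A,\theta}(x,a)=\mathbb P(a\text{ is the first element of }A\text{ on the firing list}).\tag{1}$$

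Indeed, the expected time spent at $x_a$ before any element of $A$ fires is $(L+I_A/\theta)^{-1}(x,x_a)$, and during that time $a$ fires at rate $1/\theta$.

It follows that $|f_{A,\theta}|\le M$. Deleting $a$ matters only when $a$ comes first, so for $|A|\ge2$,

$$|f_{A,\theta}(x)-f_{A\setminus\{a\},\theta}(x)|\le 2M\,w_{A,\theta}(x,a).\tag{2}$$

The *visiting list* is $U$ arranged in order of the first visits to the vertices $x_a$, with ties broken in a fixed way. Let $h_A(x,a)$ be the probability that $a$ is the first element of $A$ on it. This does not depend on $\theta$. No element of $A$ fires before its vertex is reached, so

$$w_{A,\theta}(x,\cdot)=\sum_{a\in A}h_A(x,a)\,w_{A,\theta}(x_a,\cdot).\tag{3}$$

## 3. THEORETICAL ANALYSIS

We state the results here and prove them in Sections 4 and 5. The examples of $T$ are drawn independently from a distribution $\mu$ on $V\times[-M,M]$. The generalization error is

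$$R(f)=\mathbb E_\mu(f(x)-y)^2 .$$

Logarithms are natural, and $C,c$ are positive absolute constants whose values may change from line to line.

**Theorem 1 (Uniform Accuracy of Cross-Validation).** *For every connected weighted graph, every $\mu$ as above, every $k\ge16$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sup_{0\le\theta\le\infty}\big|\widehat R(\theta)-R(f_{T,\theta})\big|\le CM^2\sqrt{\frac{\log\log k+\log(1/\delta)}{k}} .$$

The number of vertices, the eigenvalue $\lambda_1$, the diameter and the multiplicities do not appear. The training error cannot replace $\widehat R$, since it vanishes at $\theta=0$ whenever no vertex repeats. Applying the bound at $\hat\theta$ and at the best parameter answers our question.

**Corollary 2.** *Under the same assumptions, with probability at least $1-\delta$,*

$$R(f_{T,\hat\theta})\le\min_{0\le\theta\le\infty}R(f_{T,\theta})+CM^2\sqrt{\frac{\log\log k+\log(1/\delta)}{k}} .$$

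The comparison is with the best parameter for the sample actually drawn, trained on all $k$ labels. If the graph is also selected from $J$ fixed connected graphs on $V$, a union bound adds $\log J$ to the numerator.

The iterated logarithm in Theorem 1 cannot be removed by any method.

**Theorem 3 (Minimax Lower Bound).** *For every sufficiently large $k$ there is a tree with unit weights such that, for every estimator $\widetilde R(\theta)$ computed from the tree and the sample, some $\mu$ with labels $\pm M$ satisfies*

$$\mathbb E\sup_\theta\big|\widetilde R(\theta)-R(f_{T,\theta})\big|\ge cM^2\sqrt{\frac{\log\log k}{k}} .$$

The rate is explained by the following deterministic fact.

**Theorem 4 (Length of the Regularization Path).** *For every connected weighted graph, every labeled set $A$ of size $k$, every vertex $x$ and all $0\le\theta_0<\dots<\theta_N\le\infty$,*

$$\sum_{j=1}^N\big\|w_{A,\theta_j}(x,\cdot)-w_{A,\theta_{j-1}}(x,\cdot)\big\|_1\le2\log k .$$

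*For each $k\ge2$ there is a weighted star on which the sum can exceed $2\log k-1$.*

Thus each prediction has total variation at most $2M\log k$ along the path. Only polylogarithmically many values of $\theta$ are appreciably different, and choosing among them should cost a factor $\sqrt{\log\log k}$. The main work in Theorem 1 is that these values depend on the same sample that is used for validation.

Finally, the form of the algorithm matters. In [3] the labels are centered and the solution is constrained to have mean zero. Equivalently, the mean of the prediction over $V$ must equal the mean label. The constraint is introduced there for the sake of stability, but it rules out a bound like Theorem 1.

**Proposition 5.** *Fix $k\ge16$, $0<\theta<\infty$ and $\Lambda>0$. Modify Algorithm 1 either by imposing this constraint or by replacing $L$ with $L^2$. In each case there are a connected weighted graph and a distribution with $|y|\le1$ for which, with probability at least $0.9$, we have $\widehat R(\theta)\le1/\Lambda$ and $R(f_{T,\theta})\ge\Lambda$.*

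## 4. PROOFS OF THE UPPER BOUNDS

By scaling we take $M=1$. Arguments that use firing lists are given for $0<\theta<\infty$. Their conclusions extend to the endpoints by continuity.

### 4.1. The Regularization Path

For $a\in A$, let $u^a_{A,\theta}(x)$ be the probability that the walk from $x$ reaches $x_a$ before any element of $A$ fires. By construction, this is nondecreasing in $\theta$ and nonincreasing in $A$. Put

$$v_A^a(\theta)=\sum_{b\in A}u^a_{A,\theta}(x_b)\in[1,|A|].$$

One can think of $v_A^a$ as the effective number of labels averaged at $x_a$.

**Lemma 6.** *If $a\in A\subseteq U$ and $\theta\le\theta'$, then*

$$\big\|w_{A,\theta}(x_a,\cdot)-w_{A,\theta'}(x_a,\cdot)\big\|_1\le2\,\frac{v_A^a(\theta')-v_A^a(\theta)}{v_A^a(\theta')}\le2\,\frac{v_U^a(\theta')-v_U^a(\theta)}{v_A^a(\theta')}.$$

*Proof.* We suppress the indices that do not change. The strong Markov property gives $w(x,a)=u(x)w(x_a,a)$. Since $\theta L+I_A$ is symmetric, $w(x_a,b)=w(x_b,a)$. Summing over $b\in A$ gives $w(x_a,a)=1/v$, and hence

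$$w(x_a,b)=u(x_b)/v .$$

As $u$ is nondecreasing in $\theta$,

$$w_{\theta'}(x_a,b)\ge\frac{v(\theta)}{v(\theta')}\,w_\theta(x_a,b).$$

The $\ell_1$ distance between two probability vectors is twice the sum of the positive parts of their difference. This proves the first inequality.

For the second, differentiate $1/v=(\theta L+I_A)^{-1}(x_a,x_a)$. The corresponding column of the inverse is $u/v$, so $dv/d\theta=u^TLu$. Away from $x_a$ we have $Lu_A=-I_Au_A/\theta\le0$. The function $g=u_U-u_A$ is nonpositive and vanishes at $x_a$. Therefore

$$u_U^TLu_U-u_A^TLu_A=2g^TLu_A+g^TLg\ge0 .$$

Thus $dv_A/d\theta\le dv_U/d\theta$, and we integrate. ∎

*Proof of the upper bound in Theorem 4.* At a labeled vertex $x_a$, Lemma 6 and the inequality $1-1/t\le\log t$ bound the $j$th term by $2\log\big(v_A^a(\theta_j)/v_A^a(\theta_{j-1})\big)$. The sum telescopes to at most $2\log k$. Equation (3) extends the bound to every vertex. ∎

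### 4.2. Symmetrization

We turn to Theorem 1. All losses lie in $[0,4]$, so we may assume that $k$ exceeds any given absolute constant. Write $\|X\|_m=(\mathbb E|X|^m)^{1/m}$.

Draw $2k$ independent examples indexed by $U=[k]\times\{\pm1\}$, where $[k]=\{1,\dots,k\}$, and independent uniform signs $\epsilon_1,\dots,\epsilon_k$. Take $T=\{(i,\epsilon_i):i\in[k]\}$ as the sample. For $p\in U$ put $\ell_\theta(p,A)=(f_{A,\theta}(x_p)-y_p)^2$, and define

$$F_i(\theta)=\ell_\theta((i,1),T_i)-\ell_\theta((i,-1),T_i),\qquad Z(\theta)=\sum_{i=1}^k\epsilon_iF_i(\theta).$$

Note that $|F_i|\le4$ and that $F_i$ does not depend on $\epsilon_i$.

Averaging $Z(\theta)/k$ over the examples outside $T$ gives $\widehat R(\theta)-\frac1k\sum_iR(f_{T_i,\theta})$. The loss is 4-Lipschitz in the prediction. By (2), the average $\frac1k\sum_iR(f_{T_i,\theta})$ is therefore within $8/k$ of $R(f_{T,\theta})$. We will prove that, for every fixed choice of the $2k$ examples and every $m\ge2$,

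$$\Big\|\sup_\theta|Z(\theta)|\Big\|_m\le C\sqrt{k(m+\log\log k)}.\tag{4}$$

Theorem 1 then follows from Jensen's inequality and from $\mathbb P(|X|>e\|X\|_m)\le e^{-m}$ with $m=2+\log(1/\delta)$. From now on the $2k$ examples are fixed, and norms refer to the signs.

For each $p\in U$, draw two independent firing lists from $x_p$, independently of the signs. By (1),

$$\ell_\theta(p,A)=\mathbb E_{\rm lists}\,(y_a-y_p)(y_{a'}-y_p),$$

where $a$ and $a'$ are the first elements of $A$ on the two lists. Hence

$$F_i(\theta)=\mathbb E_{\rm lists}\,\widetilde F_i,\qquad|\widetilde F_i|\le8,\tag{5}$$

where $\widetilde F_i$ is determined by the first element of $T_i$ on each of four lists. We call these the lists of $i$.

### 4.3. One Value of the Parameter

By (5), the problem for a fixed $\theta$ is an average of problems of nearest neighbor type. We use inclusion–exclusion over deleted examples, a device that also appears in [2].

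**Lemma 7.** *For every $\theta$ and $m\ge2$, we have $\|Z(\theta)\|_m\le C\sqrt{km}$.*

*Proof.* Since $|Z|\le4k$, it suffices to treat even integers $m\le k-2$. By (5) and convexity, we may fix the lists and bound $\sum_i\epsilon_i\widetilde F_i$.

For $J\subseteq[k]$ with $|J|\le m$, let $Y_i^J$ be $\epsilon_i\widetilde F_i$ computed after also deleting the examples $(j,\epsilon_j)$, $j\in J$, from $T_i$. Consider a tuple $(i_1,\dots,i_m)\in[k]^m$. Let $O$ be the set of indices that occur exactly once and $P$ the set that occur more than once, so that $|O|+2|P|\le m$.

If $j\in J\subseteq O$, the sign $\epsilon_j$ enters $\prod_tY^J_{i_t}$ only as a single factor, and the product has mean zero. Consequently,

$$\mathbb E\prod_tY_{i_t}^{\varnothing}=\mathbb E\sum_{J\subseteq O}(-1)^{|J|}\prod_tY_{i_t}^J.\tag{6}$$

The alternating sum is at most $16^m$ in absolute value. We fix the signs and count the tuples for which it can be nonzero.

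Restricted to $T_i$, the lists of $i$ are four orderings of $[k]\setminus\{i\}$. Say that $i$ *sees* $j\in O\setminus\{i\}$ if $j$ precedes every index outside $O$ in one of these orderings. If no element of $O\cup P$ sees $j$, then deleting $j$ changes none of the factors in (6), and the terms cancel in pairs. So we need only count pairs $(O,P)$ in which every $j\in O$ is seen by another element of $O\cup P$.

For each $j\in O$, choose such an element as its parent. Following parents leads either to $P$ or into a cycle in $O$. The cycles are disjoint and have length at least two. Let $Q$ contain one element of each cycle. Then $|P|+|Q|\le m/2$, and every element of $O$ can be reached from $P\cup Q$ through the relation of seeing. The number of possible pairs $(P,Q)$ is at most

$$\sum_{j\le m/2}\binom{2k}{j}\le(4ek/m)^{m/2}.$$

Given $(P,Q)$, we can recover $O$ by asking membership questions. Initially the elements of $Q$ are known to lie in $O$. Repeatedly take the smallest unprocessed index that lies in $P$ or is known to lie in $O$. Go down each of its four orderings, skipping known elements of $O$ and asking whether each other entry lies in $O$. Leave an ordering at the first negative answer.

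This finds all of $O$, with at most $m$ positive and $4m$ negative answers. Thus each $(P,Q)$ accounts for at most $2^{5m}$ sets $O$. Each $(O,P)$ comes from at most $m^m$ tuples. Summing (6), we obtain

$$\mathbb E\Big(\sum_i\epsilon_i\widetilde F_i\Big)^m\le16^m\,2^{5m}\,m^m(4ek/m)^{m/2}=512^m(4ekm)^{m/2}.\qquad∎$$

### 4.4. Two Values of the Parameter

We also need a bound that becomes small when two parameters give similar predictions. Here we can afford to lose powers of $\log k$. The next proof combines decoupling by a random subset [4] with A. A. Markov's inequality for polynomials. See [9] for similar uses of polynomial inequalities on the cube.

**Lemma 8.** *Let $H_1,\dots,H_k$ be multilinear polynomials in the signs, of degree at most $d$, where $d\ge1$ and $H_i$ does not involve $\epsilon_i$. For $m\ge2$,*

$$\Big\|\sum_i\epsilon_iH_i\Big\|_m\le8d^2\sqrt m\,\Big\|\Big(\sum_iH_i^2\Big)^{1/2}\Big\|_m .$$

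*Proof.* Put $\Lambda=\sqrt m\,\|(\sum_iH_i^2)^{1/2}\|_m$. For $I\subseteq[k]$, let $\mathbb E_I$ average over the signs in $I$. Khintchine's inequality, conditionally on the other signs, followed by Jensen's inequality gives

$$\Big\|\sum_{i\in I}\epsilon_i\,\mathbb E_IH_i\Big\|_m\le\Lambda .$$

Let $I$ contain each index independently with probability $s$. The average of this sum over $I$ is $s\Phi(s)$, where

$$\Phi(s)=\sum_i\epsilon_iH_i((1-s)\epsilon).$$

So $\|\Phi(s)\|_m\le\Lambda/s$ for $0<s\le1$.

Let $\Phi^*=\max_{[0,1]}\|\Phi\|_m$. Markov's inequality states that a real polynomial $\phi$ of degree at most $d$ satisfies $\max_{[0,1]}|\phi'|\le2d^2\max_{[0,1]}|\phi|$. Applying it to linear functionals of $\Phi$ gives $\|\Phi'(s)\|_m\le2d^2\Phi^*$. Every point of $[0,1]$ is within $1/(4d^2)$ of the interval $[1/(4d^2),1]$. Hence $\Phi^*\le4d^2\Lambda+\Phi^*/2$, and $\|\Phi(0)\|_m\le8d^2\Lambda$. ∎

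Set

$$m_0=\log k,\qquad q=\lceil100\log^2k\rceil.$$

Call the first $2q+2$ entries of a list its *head*. A head contains examples from at least $q$ pairs other than the $i$th. So, for any fixed list,

$$\mathbb P_\epsilon(\text{the head misses }T_i)\le2^{-q}.\tag{7}$$

**Lemma 9.** *Let $\Delta(\theta,\theta')=\sum_i|F_i(\theta)-F_i(\theta')|$. Then*

$$\|Z(\theta)-Z(\theta')\|_{m_0}\le Cq^{5/2}\Big(1+\|\Delta(\theta,\theta')\|_{m_0}^{1/2}\Big).$$

*Proof.* In (5), replace $\widetilde F_i$ by zero whenever one of the four heads misses $T_i$. For fixed lists, the result depends on at most $8q+8$ signs, and not on $\epsilon_i$. Its average $H_i(\theta)$ over the lists is therefore a polynomial of degree at most $8q+8$ that does not involve $\epsilon_i$. By (7),

$$\|F_i(\theta)-H_i(\theta)\|_{m_0}\le8(4\cdot2^{-q})^{1/m_0}\le k^{-2}.$$

Apply Lemma 8 to $H_i(\theta)-H_i(\theta')$. Replacing $H$ by $F$ changes each of the two norms there by at most $2/k$. It remains to use $m_0\le q$ and $\sum_i(F_i(\theta)-F_i(\theta'))^2\le8\Delta(\theta,\theta')$. ∎

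### 4.5. All Values of the Parameter

We now construct a fine and a coarse set of parameters. Both must be independent of the signs. The second inequality of Lemma 6 makes this possible, because it controls the path of every subset of $U$ through the functions $v_U^a$.

**Lemma 10.** *There are sets $\Gamma_0\subseteq\Gamma\subset[0,\infty]$, not depending on the signs, with $|\Gamma|\le4k^3$ and $|\Gamma_0|\le q^8$, such that:*

*(a) for every $\theta$ there is $\theta'\in\Gamma$ with $|Z(\theta)-Z(\theta')|\le16$ for all signs;*

*(b) for every $\theta\in\Gamma$ there is $\theta'\in\Gamma_0$ with $\|\Delta(\theta,\theta')\|_{m_0}\le24+8k/q^5$.*

*Proof.* (a) The function $\Psi=\sum_{a\in U}v_U^a$ has nondecreasing summands and takes values in $[2k,4k^2]$. Choose $\Gamma$, with at most $4k^3$ points, so that every value of $\Psi$ is within $1/k$ of a value on $\Gamma$.

Suppose that $|\Psi(\theta)-\Psi(\theta')|\le1/k$. Lemma 6, the bound $v_A^a\ge1$ and (3) give $|f_{A,\theta}-f_{A,\theta'}|\le2/k$ at every vertex, for every nonempty $A\subseteq U$. So each $F_i$ changes by at most $16/k$.

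(b) We first improve the bound $v_A^a\ge1$. For fixed $a\in U$ and $\theta\in\Gamma$, the quantity $\sum_{b\in T}u^a_{U,\theta}(x_b)$ is a sum of $k$ independent variables in $[0,1]$, and its mean is $v_U^a(\theta)/2$. Let $\Omega$ be the event that it is at least $v_U^a(\theta)/4$ for all such $a,\theta$ with $v_U^a(\theta)\ge q$. The Chernoff bound gives

$$\mathbb P(\Omega^c)\le8k^4e^{-q/16},\qquad\text{so}\qquad\mathbb P(\Omega^c)^{1/m_0}\le1/k .$$

On $\Omega$, for all $i$, all $a\in T_i$ and all $\theta\in\Gamma$,

$$v^a_{T_i}(\theta)\ge v_U^a(\theta)/q.\tag{8}$$

This is immediate if $v_U^a<q$. Otherwise, $u^a_{T_i,\theta}\ge u^a_{U,\theta}$ gives $v^a_{T_i}\ge v_U^a/4-1\ge v_U^a/q$.

Let $\theta\le\theta'$ lie in $\Gamma$. By (8) and Lemma 6, on $\Omega$ we have, for $a\in T_i$,

$$|f_{T_i,\theta}(x_a)-f_{T_i,\theta'}(x_a)|\le2q\log\frac{v_U^a(\theta')}{v_U^a(\theta)}.\tag{9}$$

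We transfer this to the test examples $p=(i,\pm1)$. Let $\bar h(p,a)$ be the probability that $a$ lies in the head of the visiting list from $x_p$. It does not depend on the signs, and $\sum_a\bar h(p,a)=2q+2$. Let $\beta_p$ be the probability, over the walk, that this head misses $T_i$. By (7), $\|\beta_p\|_{m_0}\le2^{-q/m_0}\le1/k$. Equations (3) and (9) give, on $\Omega$,

$$|f_{T_i,\theta}(x_p)-f_{T_i,\theta'}(x_p)|\le2\beta_p+2q\sum_{a\in U}\bar h(p,a)\log\frac{v_U^a(\theta')}{v_U^a(\theta)} .$$

Define

$$\Psi_0(\theta)=\frac1k\sum_{p,a\in U}\bar h(p,a)\log v_U^a(\theta).$$

Summing over $p$, and using $\Delta\le8k$ outside $\Omega$, we get for all $\theta,\theta'\in\Gamma$

$$\Delta(\theta,\theta')\le8\sum_p\beta_p+8qk\,|\Psi_0(\theta)-\Psi_0(\theta')|+8k\,\mathbf 1_{\Omega^c}.$$

The values of $\Psi_0$ lie in $[0,(4q+4)\log2k]$. So we can choose $\Gamma_0\subseteq\Gamma$, with at most $q^8$ points, such that every value of $\Psi_0$ on $\Gamma$ is within $q^{-6}$ of a value on $\Gamma_0$. Taking norms proves (b). ∎

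*Proof of Theorem 1.* We prove (4). For any random variables,

$$\Big\|\max_{j\le N}|X_j|\Big\|_m\le N^{1/m}\max_j\|X_j\|_m .$$

Using this and Lemma 7 with exponent $m+\log|\Theta|$ gives, for every fixed finite set $\Theta$,

$$\Big\|\max_{\theta\in\Theta}|Z(\theta)|\Big\|_m\le C\sqrt{k(m+\log|\Theta|)}.\tag{10}$$

By Lemma 10(a), it suffices to bound the maximum over $\Gamma$. If $m\ge m_0$, then (10) with $\Theta=\Gamma$ already gives $C\sqrt{km}$.

Suppose that $m<m_0$. Match each $\theta\in\Gamma$ with $\theta'\in\Gamma_0$ as in Lemma 10(b). Since $q^5\le Ck$, Lemma 9 gives $\|Z(\theta)-Z(\theta')\|_{m_0}\le C\sqrt k$. Therefore

$$\Big\|\max_\Gamma|Z|\Big\|_m\le\Big\|\max_{\Gamma_0}|Z|\Big\|_m+C|\Gamma|^{1/m_0}\sqrt k .$$

Here $|\Gamma|^{1/m_0}\le C$ and $\log|\Gamma_0|\le C\log\log k$. Applying (10) to $\Gamma_0$ proves (4). ∎

## 5. EXAMPLES

### 5.1. A Long Path

We complete the proof of Theorem 4. Take a star with center $x_1$ and leaves $x_2,\dots,x_k$, each vertex labeled once. Give the edge to $x_s$ the weight $\kappa^{-2s}$. Then

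$$u^1_{A,\theta}(x_s)=\frac{\theta\kappa^{-2s}}{1+\theta\kappa^{-2s}}\qquad(s\ge2).$$

At $\theta=\kappa^{2j+1}$, $1\le j\le k$, the weights at $x_1$ tend to the uniform distribution on $\{1,\dots,j\}$ as $\kappa\to\infty$. The sum of consecutive distances tends to $\sum_{j=2}^k2/j>2\log k-1$. ∎

### 5.2. A Tree on Which Every Estimator Errs

We prove Theorem 3, with $M=1$. We build a tree on which the regularization path runs through all sign patterns on about $\log_2\log k$ groups of vertices, and then apply Assouad's method [15].

Put

$$B=\Big\lfloor\log_2\Big(\tfrac1{10}\log_2k\Big)\Big\rfloor,\qquad N=2^B,\qquad\omega=k^{-2N-4},$$

and enumerate $\{\pm1\}^B$ as $\sigma^1,\dots,\sigma^N$. Join centers $c_1,\dots,c_B$ in a path by edges of weight $\omega$. To each $c_b$ attach two kinds of pendant vertices:

- $k^2$ *test vertices*, by edges of weight $\omega$;
- *anchors* $a_{b,1},\dots,a_{b,N}$, where the edge to $a_{b,r}$ has weight $k^{-2r}$.

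Each weight has the form $1/j$ for an integer $j$. Replacing such an edge by a path of $j$ unit edges, with no probability mass on the new vertices, leaves the solution unchanged on the old vertices. So it suffices to work with the weighted tree.

For $\tau\in\{\pm1\}^B$, define $\mu_\tau$ as follows. Half of the mass lies on the anchors, where $a_{b,r}$ has mass proportional to $32^r$ and label $\sigma^r_b$. The other half is uniform on the test vertices. Those attached to $c_b$ have labels $\pm1$ with mean $\eta\tau_b$, where $\eta=\frac12\sqrt{B/k}$.

**The path takes every sign pattern.** Let $n_{b,r}$ be the multiplicity of $a_{b,r}$ in the sample and $\bar n_r$ its mean. Since $32^N\le\sqrt k$, we have $\bar n_r\ge\sqrt k/(2B)$. By the Chernoff bound, for large $k$ the event

$$\mathcal A=\{\bar n_r/2\le n_{b,r}\le3\bar n_r/2\text{ for all }b,r\}$$

has probability at least $7/8$. Assume that it holds.

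The solution is harmonic at $c_b$, and each unlabeled test vertex takes the value of its center. Eliminating the anchors from the linear system expresses $f_{T,\theta}(c_b)$ as a weighted average. The label $\sigma_b^s$ has weight $(k^{2s}+\theta/n_{b,s})^{-1}$. The remaining terms come from labeled test vertices and adjacent centers. They have values in $[-1,1]$ and total weight at most $(k+2)\omega$.

Take $\theta_r=k^{2r+1}$. Since $n_{b,r}\le k$, the weight of $\sigma_b^r$ is at least $n_{b,r}/(2\theta_r)\ge\bar n_r/(4\theta_r)$. For large $k$, all other weights sum to at most

$$\sum_{s<r}\frac{n_{b,s}}{\theta_r}+\sum_{s>r}k^{-2s}+(k+2)\omega\le\frac{3\bar n_r/62+1}{\theta_r}\le\frac{\bar n_r}{12\theta_r}.$$

So $\sigma^r_b$ carries at least three quarters of the weight, and $\sigma_b^rf_{T,\theta_r}(c_b)\ge1/2$.

Let $\bar f_{b,r}$ be the average of $f_{T,\theta_r}$ over the test vertices attached to $c_b$. At most $k$ of these $k^2$ vertices are labeled, so

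$$\sigma_b^r\bar f_{b,r}\ge1/4\qquad\text{for all }b,r.\tag{11}$$

**Estimating the curve reveals $\tau$.** Write $R_\tau$ for the generalization error under $\mu_\tau$, and $d_H$ for Hamming distance. We have

$$R_{\tau'}(f_{T,\theta_r})-R_\tau(f_{T,\theta_r})=\frac\eta B\sum_b\bar f_{b,r}(\tau_b-\tau'_b).$$

On $\mathcal A$, choosing $r$ with $\sigma^r=\tau$ makes this at least $\eta\,d_H(\tau,\tau')/(2B)$, by (11).

Given an estimator $\widetilde R$, let $\hat\tau$ minimize $\max_r|\widetilde R(\theta_r)-R_{\tau'}(f_{T,\theta_r})|$ over $\tau'$. The triangle inequality gives, on $\mathcal A$,

$$\max_r\big|\widetilde R(\theta_r)-R_\tau(f_{T,\theta_r})\big|\ge\frac{\eta}{4B}\,d_H(\hat\tau,\tau).\tag{12}$$

If $\tau$ and $\tau'$ differ in one coordinate, the Kullback–Leibler divergence between the laws of the two samples is

$$\frac k{2B}\,\eta\log\frac{1+\eta}{1-\eta}\le\frac{2k\eta^2}B=\frac12 .$$

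By Pinsker's inequality, their total variation distance is at most $1/2$. For uniformly random $\tau$, each coordinate of $\hat\tau$ is therefore wrong with probability at least $1/4$. Hence

$$\mathbb E\big[d_H(\hat\tau,\tau)\mathbf 1_{\mathcal A}\big]\ge B/4-B/8=B/8 .$$

By (12), some $\tau$ gives expected error at least $\eta/32=\sqrt{B/k}/64$. Since $B\ge c\log\log k$ for large $k$, the theorem follows. ∎

### 5.3. The Constraint and the Squared Laplacian

We prove Proposition 5. In both examples, $\mu$ is supported on three vertices $a,b,o$ with labels $1,-1,0$. The vertex $o$ has mass $1/n$, and $a,b$ share the rest equally. For $k\ge16$ and large $n$, with probability at least $0.9$ the sample omits $o$ and contains each of $a,b$ at least twice. Consider such a sample.

*The constraint.* Attach $n$ further vertices to $a$ by edges of weight one. Join $b$ and $o$ to $a$ by edges of weight $\omega$. At $\omega=0$, the kernel of $\theta L+I_T$ is spanned by the indicator of $o$, so this matrix is positive definite on functions of mean zero. The constrained solution is therefore continuous at $\omega=0$.

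At $\omega=0$ the solution has objective value zero. It equals $1$ at $a$ and the further vertices, and $-1$ at $b$. The mean label satisfies $\bar y\le1-4/k$, so the constraint forces

$$f(o)=(n+3)\bar y-n\le3-4n/k .$$

*The squared Laplacian.* Take the path $a,b,o$ with weights $n\omega$ and $\omega$. Minimizing $\|Lf\|^2$ over $f(o)$ gives

$$f(o)=f(b)-\tfrac n2\big(f(a)-f(b)\big).$$

As $\omega\to0$, the minimum of the objective tends to zero. Hence $f(a)\to1$, $f(b)\to-1$ and $f(o)\to-1-n$.

In both examples, the same limits at $a$ and $b$ hold for every $T_i$, so $\widehat R(\theta)\to0$ as $\omega\to0$. On the other hand $R(f)\ge f(o)^2/n$, and the limit of this lower bound tends to infinity with $n$. Choose $n$ large, and then choose $\omega$ small enough for all of the finitely many possible samples. ∎

## 6. CONCLUSIONS

For unconstrained Laplacian regularization with the square loss and bounded i.i.d. examples, leave-one-out cross-validation is reliable on every connected graph and along the entire regularization path. Its worst-case uniform error is of order $\sqrt{\log\log k/k}$, and no estimator does better. The structure of the graph determines how small the generalization error can be, but it does not enter the bound on how well that error can be measured.

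Theorem 3 concerns estimation of the error curve. We have not shown that the iterated logarithm is also necessary in Corollary 2, and we have not optimized the constants. The results do not cover the 0–1 loss of the thresholded solution. The examples in Proposition 5 rely on large predictions, so they leave open whether clipping restores a bound for those two variants.
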